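# Adversarial Surrogate Risk Bounds for Multiclass Classification: A Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes a surrogate for the adversarial classification risk, and a surrogate risk bound converts progress on the surrogate into progress on the error. Frank (2025) proved a linear bound for two classes, assuming that an optimal attack satisfies Massart's noise condition. We extend this bound to $K$ classes, determine its optimal constant, and replace the hypothesis by a condition on the data: some classifier remains optimal when the examples are reweighted by factors in $[1,\gamma]$. For two classes the hypotheses are equivalent. For $K\ge 3$ there is a sharp threshold. Consistent convex margin losses satisfy a linear bound when $\gamma>K-1$, while no convex surrogate, with any decision rule, is consistent on all such distributions when $\gamma<K-1$. Cross-entropy fails for every finite $\gamma$. It satisfies a linear bound up to an additive error whose worst-case size is $\exp\big(-(\ln\gamma)^2/(2\ln(K-1))+O_K(\ln\gamma)\big)$.

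## 1 Introduction

A robust classifier must label an input correctly after an adversary has moved it by at most $\epsilon$. The corresponding error is hard to optimize, so training algorithms minimize the worst-case value of a surrogate loss instead. This substitution can fail: for every convex margin loss there is a binary distribution on which the surrogate risk tends to its infimum while the classification risk does not (Meunier et al., 2022). Guarantees for convex losses therefore require an assumption on the distribution.

Frank (2025, Theorem 9) found such an assumption for two classes. If the distribution produced by an optimal attack has bounded noise, then the excess adversarial classification risk is at most a constant times the excess adversarial surrogate risk. That paper leaves three questions about this theorem open: whether it extends beyond two classes, which data distributions satisfy its hypothesis, and what the best constant is. We answer all three.

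**Our Contributions:**

- We prove a linear surrogate risk bound for any number of classes, with the optimal constant for every margin loss (Theorem 3).
- We show that for two classes our condition on the data is equivalent to Frank's condition on the attack (Theorem 4). Theorem 3 thus contains the earlier bound.
- We show that the stability threshold $K-1$ in Theorem 3 cannot be lowered by any convex surrogate (Theorem 5).
- For cross-entropy with $K\ge3$, we prove a linear bound with an additive error, and a lower bound on this error that matches to leading order in the exponent (Theorem 6).

The upper bounds use no minimax theorem for the surrogate risk. We modify a given predictor explicitly and measure how much its surrogate risk decreases. Section 7 discusses earlier work, including the results on stable independent sets from which our hypothesis is adapted.

## 2 Background and Preliminaries

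### 2.1 Adversarial Risks

Fix a norm on $\mathbb R^d$, a radius $\epsilon\ge0$, and a Borel probability measure $\mathbb P$ on $Z=\mathbb R^d\times[K]$, where $K\ge2$. For an example $z=(\mathbf x,y)$, let $B(z)$ be the closed $\epsilon$-ball around $\mathbf x$. A *classifier* is a Borel map $h:\mathbb R^d\to[K]$. Set
$$I(h)=\{z=(\mathbf x,y): h=y\text{ on }B(z)\},\qquad R^\epsilon(h)=1-\mathbb P(I(h)),\qquad R^\epsilon_*=\inf_hR^\epsilon(h).$$
The supremum of a Borel function over $B(z)$ has analytic strict superlevel sets, so it is universally measurable. All integrals are taken with respect to completed measures.

Two examples *conflict* if their labels differ and their balls intersect. The conflicting pairs form a closed subset of $Z\times Z$, and no set $I(h)$ contains such a pair. We write $N(S)$ for the set of examples that conflict with some member of $S$.

### 2.2 Surrogate Risks

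A *surrogate* consists of a Borel set $U\subset\mathbb R^n$, Borel losses $\ell_1,\dots,\ell_K:U\to[0,\infty)$, and a Borel decision rule $\operatorname{pred}:U\to[K]$. It is *convex* if $U$ and all $\ell_y$ are convex. For Borel $f:\mathbb R^d\to U$, define
$$R^\epsilon_\ell(f)=\int\sup_{\mathbf x'\in B(z)}\ell_y(f(\mathbf x'))\,d\mathbb P(z),\qquad R^\epsilon_{\ell,*}=\inf_fR^\epsilon_\ell(f),\qquad R^\epsilon(f)=R^\epsilon(\operatorname{pred}\circ f).$$
The surrogate is *adversarially consistent for $\mathbb P$* if $R^\epsilon_\ell(f_n)\to R^\epsilon_{\ell,*}$ implies $R^\epsilon(f_n)\to R^\epsilon_*$.

We study two surrogates in detail. Both predict a largest coordinate, with an arbitrary Borel rule for ties.

- *Cross-entropy* is $\ell_y(u)=-\ln u_y$ on the positive probability vectors. Its risk is $R^\epsilon_{\rm ce}$.
- The *margin surrogate* is $\ell_y(u)=\phi(m_y(u))$ on $\mathbb R^K$, where $m_y(u)=u_y-\max_{j\ne y}u_j$. Its risk is $R^\epsilon_\phi$.

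**Assumption 1.** The function $\phi:\mathbb R\to[0,\infty)$ is continuous and non-increasing, and it tends to $0$ at $+\infty$.

We set $\phi(-\infty)=\sup\phi$. The margin surrogate is convex when $\phi$ is, and the hinge function gives the loss of Crammer and Singer (2001). For $K=2$ it is the usual binary surrogate applied to $f_1-f_2$. Let
$$C_\phi(\eta,t)=\eta\phi(t)+(1-\eta)\phi(-t),\qquad C^*_\phi(\eta)=\inf_{t\in\mathbb R}C_\phi(\eta,t)=C_\phi^*(1-\eta).$$
We call $\phi$ *consistent* if $C_\phi^*(\eta)<\phi(0)$ for all $\eta\ne1/2$. This is equivalent to consistency in standard binary classification (Frank, 2025, Theorem 1). It holds for convex $\phi$ with $\phi'(0)<0$ (Bartlett et al., 2006).

### 2.3 Minimax Theorems and the Binary Bound

In this subsection $K=2$. An *attack* is the law $\mathbb P'$ of $(X',Y)$, where $(X,Y)\sim\mathbb P$ and $\|X'-X\|\le\epsilon$ almost surely. With $\eta'=\Pr(Y=1\mid X')$, put
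$$\bar R(\mathbb P')=\mathbb E\min(\eta',1-\eta'),\qquad \bar R_\phi(\mathbb P')=\mathbb E\,C_\phi^*(\eta').$$
The attack satisfies *Massart's condition* with parameter $\alpha\in[0,1/2]$ if $|\eta'-1/2|\ge\alpha$ almost surely (Massart and Nédélec, 2006). The following is the result we improve.

**Theorem 1** (Frank, 2025, Theorem 9). *Let $K=2$, and let $\phi$ be consistent with $C^*_\phi(1/2-\alpha)<\phi(0)$. If some maximizer of $\bar R_\phi$ satisfies Massart's condition with parameter $\alpha$, then*
$$R^\epsilon(f)-R^\epsilon_*\le\frac{1}{\phi(0)-C_\phi^*(1/2-\alpha)}\big(R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\big).$$

The next facts are needed only to compare this hypothesis with ours.

**Theorem 2.** *Let $K=2$.*

1. (Frank and Niles-Weed, 2023, Theorem 1.) *The minimum of $R^\epsilon$ and the maximum of $\bar R$ are attained and equal.*
2. (Frank and Niles-Weed, 2024, Lemma 26 and Theorem 9.) *There is a single attack that maximizes $\bar R_\phi$ for every $\phi$ satisfying Assumption 1.*
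3. (Frank, 2025, Theorem 8.) *If $\phi$ is consistent, every maximizer of $\bar R_\phi$ maximizes $\bar R$.*

## 3 Main Results

We use two noise conditions, neither of which refers to a surrogate or an optimal attack. Given a classifier $h^*$, write $I^*=I(h^*)$ and $E^*=Z\setminus I^*$.

**Definition 1.** Let $\gamma,\rho\in[1,\infty]$. The distribution $\mathbb P$ is *$\gamma$-stable* if some classifier $h^*$ satisfies
$$\mathbb P(I(h)\setminus I^*)\le\gamma^{-1}\,\mathbb P(I^*\setminus I(h))\quad\text{for every classifier }h.$$
It is *$\rho$-expanding* if some classifier $h^*$ satisfies
$$\mathbb P(S)\le\rho^{-1}\,\mathbb P(N(S)\cap I^*)\quad\text{for every compact }S\subset E^*.$$

For finite $\gamma$, stability says that $h^*$ stays optimal whenever $\mathbb P$ is reweighted by a function with values in $[1,\gamma]$. This is the notion of Bilu and Linial (2012) without the requirement of uniqueness. It implies
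$$R^\epsilon(h)-R^\epsilon(h^*)\ge(1-\gamma^{-1})\,\mathbb P(I^*\setminus I(h)),\tag{1}$$
and in particular $R^\epsilon_*=\mathbb P(E^*)$.

When $\epsilon=0$, the two conditions are the two natural multiclass forms of Massart's condition. Stability asks that the most likely label be at least $\gamma$ times as likely as each other label. Expansion asks that it be at least $\rho$ times as likely as all other labels together. The same relation between them holds for every $\epsilon$; see Appendix A.

**Lemma 1.** *A $\rho$-expanding distribution is $\rho$-stable, and a $(K-1)\rho$-stable distribution is $\rho$-expanding. Both implications preserve $h^*$.*

**Theorem 3.** *Let $K\ge2$, let $\mathbb P$ be $\rho$-expanding, and define $\alpha\in[0,1/2]$ by $1/2+\alpha=1/(1+\rho^{-1})$. If $C_\phi^*(1/2-\alpha)<\phi(0)$, then every Borel $f:\mathbb R^d\to\mathbb R^K$ satisfies*
$$R^\epsilon(f)-R^\epsilon_*\le\frac{1/2+\alpha}{\phi(0)-C_\phi^*(1/2-\alpha)}\big(R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\big).\tag{2}$$
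*In particular, this applies to every $\gamma$-stable distribution with $\gamma\ge K-1$, taking $\rho=\gamma/(K-1)$. For each $K$, $\phi$, $\rho$ and $\epsilon>0$, the constant is the smallest possible under either hypothesis.*

Every consistent $\phi$ therefore has a linear bound as soon as $\gamma>K-1$. For the Crammer–Singer loss, the optimal constant is $\gamma/(\gamma-K+1)$.

The next result identifies the distributions to which Theorem 1 applies. It is proved in Appendix B.

**Theorem 4.** *Let $K=2$, let $\phi$ be consistent, and let $\alpha$ and $\rho$ be related as in Theorem 3. The following are equivalent:*

- *(A) Some maximizer of $\bar R_\phi$ satisfies Massart's condition with parameter $\alpha$.*
- *(B) Some maximizer of $\bar R$ satisfies Massart's condition with parameter $\alpha$.*
- *(C) $\mathbb P$ is $\rho$-stable.*
- *(D) $\mathbb P$ is $\rho$-expanding.*

The case $K=2$ of Theorem 3 is thus Theorem 1 with its constant multiplied by $1/2+\alpha$, as conjectured by Frank (2025, Section 4.3).

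With two classes, or without an adversary, convex surrogates can be consistent for all $\gamma>1$. One might suspect that the requirement $\gamma>K-1$ is a defect of margin surrogates. In fact every convex surrogate shares it.

**Theorem 5.** *Let $K\ge3$ and $1<\gamma<K-1$, and fix any convex surrogate. There is a $d_0$ such that, for every $d\ge d_0$, every norm on $\mathbb R^d$ and every $\epsilon>0$, the surrogate fails to be adversarially consistent for some finitely supported $\gamma$-stable distribution.*

Margin surrogates attain the best possible threshold. Cross-entropy has no finite threshold at all. To describe its behavior, put $k=K-1$ and
$$\Theta(x)=\sum_{n\ge0}k^{-n(n-1)/2}x^n.$$

**Theorem 6.** *Let $K\ge3$ and $1\le\rho<\infty$.*

1. *If $\rho\ge16k^{3/2}$ and $\mathbb P$ is $\rho$-expanding, then every $f$ satisfies*
$$R^\epsilon(f)-R^\epsilon_*\le2\big(R^\epsilon_{\rm ce}(f)-R^\epsilon_{{\rm ce},*}\big)+\frac{2R^\epsilon_*}{\Theta(\rho/(16k))}.$$
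2. *For all sufficiently large $d$, every norm on $\mathbb R^d$ and every $\epsilon>0$, there is a finitely supported $\rho$-expanding distribution on which every minimizing sequence $f_n$ of $R^\epsilon_{\rm ce}$ satisfies*
$$\liminf_{n\to\infty}R^\epsilon(f_n)-R^\epsilon_*\ge\frac1{(2K-1)\,\Theta(4\rho)}.$$

Completing the square gives $\Theta(x)=k^{n_0^2/2}\sum_{n\ge0}k^{-(n-n_0)^2/2}$, where $n_0=\log_kx+1/2$. For $x\ge1$, the last sum lies between two positive constants that depend only on $k$.

Let $\omega_K(\rho)$ be the supremum of $\limsup_n R^\epsilon(f_n)-R^\epsilon_*$ over all dimensions, norms, radii, $\rho$-expanding distributions and minimizing sequences of $R^\epsilon_{\rm ce}$. Theorem 6 yields
$$\ln\frac1{\omega_K(\rho)}=\frac{(\ln\rho)^2}{2\ln(K-1)}+O_K(\ln\rho)\qquad\text{as }\rho\to\infty.$$
By Lemma 1, the same formula holds for $\rho$-stable distributions.

### Examples

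**Example 1 (Label noise).** Suppose that $h^*$ is almost surely constant on the $\epsilon$-ball around $X$, and that $\Pr(Y=h^*(X)\mid X)\ge1/2+\alpha$. If a compact set $S\subset E^*$ projects onto $A\subset\mathbb R^d$, then
$$\mathbb P(S)\le(\tfrac12-\alpha)\Pr(X\in A),\qquad\mathbb P(N(S)\cap I^*)\ge(\tfrac12+\alpha)\Pr(X\in A).$$
So (2) applies, with a constant independent of $K$.

**Example 2 (Touching classes).** Let $d=1$ and $0<\epsilon<1/4$. Give class $y$ the density $c\rho^y$ on $[y,y+1]$, where $c$ normalizes the total mass. Let $h^*$ switch from $y$ to $y+1$ at the point $y+1-\epsilon$. Its errors in class $y<K$ fill $[y+1-2\epsilon,y+1]$. Translation by $2\epsilon$ maps them to conflicting, correctly classified examples of class $y+1$, where the density is $\rho$ times larger. Hence $\mathbb P$ is $\rho$-expanding.

## 4 Proof of the Linear Surrogate Bound

### 4.1 Proof of Theorem 3

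Write $\theta=1/2+\alpha$ and $\Gamma=\phi(0)-C_\phi^*(\theta)$. Expansion is a Hall condition, so the errors of $h^*$ can be matched to conflicting examples that $h^*$ classifies correctly. The following lemma is proved in Appendix A.

**Lemma 2.** *If $\mathbb P$ is $\rho$-expanding, there are a positive measure $\pi$ on conflicting pairs $(c,v)$, with marginals $\pi_1,\pi_2$, and a positive measure $\nu$ on $Z$, such that*
$$\mathbb P|_{I^*}=\theta\pi_1+\nu,\qquad\mathbb P|_{E^*}=(1-\theta)\pi_2.$$

The masses of $\pi$ and $\nu$ sum to one. Fix $f$, where we may assume $R^\epsilon_\phi(f)<\infty$. Let $e$ be the indicator of the complement of $I(\operatorname{pred}\circ f)$, and let
$$M(z)=\inf_{\mathbf x'\in B(z)}m_y(f(\mathbf x')).$$
Then $R^\epsilon_\phi(f)=\int\phi(M)\,d\mathbb P$. A positive margin forces a correct prediction, and $m_y+m_{y'}\le0$ for $y\ne y'$. Therefore
$$e(z)=1\ \Rightarrow\ M(z)\le0,\qquad\qquad c,v\text{ conflict}\ \Rightarrow\ M(c)+M(v)\le0.\tag{3}$$
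Since $R^\epsilon_*=\mathbb P(E^*)$, Lemma 2 gives
$$R^\epsilon(f)-R^\epsilon_*=\int\Delta\,d\pi+\int e\,d\nu,\qquad\Delta=\theta e(c)-(1-\theta)(1-e(v)).\tag{4}$$

We now build a competitor to $f$. Fix $\delta>0$. Because $\theta\ge1/2$, there is a finite $t\ge0$ with $C_\phi(\theta,t)\le C^*_\phi(\theta)+\delta$. With $\mathbf e_y$ denoting the coordinate vectors, define the Borel function
$$g(\mathbf x)=\max\big(t,\,m_{h^*(\mathbf x)}(f(\mathbf x))\big)\,\mathbf e_{h^*(\mathbf x)}.$$
Where $y=h^*$, we have $m_y(g)=m_y(f)\vee t$. Where $y\neq h^*$, we have
$$m_y(g)=(-m_{h^*}(f))\wedge(-t)\ge m_y(f)\wedge(-t).$$
The worst-case margin of $g$ is therefore at least $M\vee t$ on $I^*$, and at least $M\wedge(-t)$ everywhere. Using $R^\epsilon_{\phi,*}\le R^\epsilon_\phi(g)$ and Lemma 2,
$$R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\ge\int\Delta_\phi\,d\pi+\int\big[\phi(M)-\phi(M\vee t)\big]d\nu,\tag{5}$$
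where
$$\Delta_\phi=\theta\big[\phi(M(c))-\phi(M(c)\vee t)\big]+(1-\theta)\big[\phi(M(v))-\phi(M(v)\wedge(-t))\big].$$
All terms are integrable, since $\phi(M\wedge(-t))\le\phi(M)+\phi(-t)$.

**Lemma 3.** *$\Delta_\phi\ge(\Gamma/\theta)\Delta-\delta$ holds $\pi$-almost everywhere.*

*Proof of (2).* Since $\phi(-t)\ge\phi(0)$, we have
$$\Gamma-\delta\le\phi(0)-C_\phi(\theta,t)\le\theta(\phi(0)-\phi(t)).$$
By (3), the last integrand in (5) is thus at least $e(\Gamma-\delta)/\theta$. Together with Lemma 3 and (4), this gives
$$R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\ge\frac\Gamma\theta\big(R^\epsilon(f)-R^\epsilon_*\big)-2\delta.$$
Let $\delta\to0$. The statement for stable distributions follows from Lemma 1. ∎

### 4.2 Proof of Lemma 3

Put $a=M(c)$. If $a>t$, then (3) gives $M(v)<-t$ and $e(c)=0$, so $\Delta_\phi=0\ge\Delta$.

Suppose that $a\le t$, and put $b=M(v)\vee(-t)$. Define
$$P=\theta\phi(a)+(1-\theta)\phi(b)-C_\phi^*(\theta),\qquad Q=(1-\theta)\phi(a)+\theta\phi(b)-C_\phi^*(\theta).$$
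By (3), $a\le-b$, so $\phi(a)\ge\phi(-b)$ and hence $P,Q\ge0$. The second bracket in $\Delta_\phi$ equals $\phi(b)-\phi(-t)$, so $\Delta_\phi\ge P-\delta$. It remains to show that $\theta P\ge\Gamma\Delta$.

**If $e(c)=0$:** here $\Delta\le0\le P$.

**If $e(c)=e(v)=1$:** here $\Delta=\theta$. Also $a,b\le0$, so $P\ge\Gamma$.

**If $e(c)=1$ and $e(v)=0$:** here $\Delta=2\theta-1$ and $a\le0$, so
$$\theta P\ge\theta P-(1-\theta)Q=(2\theta-1)\big(\phi(a)-C_\phi^*(\theta)\big)\ge\Gamma\Delta.\qquad∎$$

### 4.3 Lower Bounds

We adapt the binary example of Frank (2025, Section 4.3), which builds on Meunier et al. (2022). Put mass $\theta$ on $(\mathbf 0,1)$ and mass $(1-\theta)/(K-1)$ on each $(\mathbf 0,y)$ with $y\ne1$. A classifier is correct on at most one of these atoms. With $h^*\equiv1$, the distribution is $(K-1)\rho$-stable and $\rho$-expanding, and $R^\epsilon_*=1-\theta$.

Since $m_y\le-m_1$ for $y\ne1$, we have $R^\epsilon_{\phi,*}\ge C_\phi^*(\theta)$. The constant functions $t\mathbf e_1$ with $t\ge0$ show that equality holds.

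Let $f_n$ equal $\mathbf e_1/n$ at the origin and $\mathbf e_2/n$ elsewhere. For $\epsilon>0$, its excess classification risk is $\theta$, and its excess surrogate risk tends to $\Gamma$. The constant $\theta/\Gamma$ is therefore optimal, which completes the proof of Theorem 3.

For convex $\phi$ and $\rho=1$ we have $\Gamma=0$. So convex margin surrogates also fail at the endpoint $\gamma=K-1$.

## 5 Proof of Theorem 5

Our counterexamples are built from graphs. The next lemma, proved in Appendix C, places them in $\mathbb R^d$.

**Lemma 4.** *Let $G$ be a finite graph that is either triangle-free or consists of vertex-disjoint $K$-cliques and a matching between different cliques. For all sufficiently large $d$, every norm on $\mathbb R^d$ and every $\epsilon>0$, there are distinct points indexed by the vertices such that a nonempty family of their closed $\epsilon$-balls has a common point exactly when its vertices form a clique.*

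If the decision rule is constant, a point mass with another label proves the theorem. Otherwise the numbers
$$s_i=\inf\{\ell_i(u):\operatorname{pred}(u)\ne i\}$$
are finite. For $i\ne j$, let $D_{ij}$ be the closure of
$$\{(t,t'):\ell_i(u)\le t\text{ and }\ell_j(u)\le t'\text{ for some }u\in U\}.$$
This set is convex and closed under increasing either coordinate. For $t\ge\inf\ell_i$, put $T_{ij}(t)=\inf\{t':(t,t')\in D_{ij}\}$. The function $T_{ij}$ is convex, non-increasing and lower semicontinuous, and it is finite for $t>\inf\ell_i$. It is therefore continuous as a map into $[0,\infty]$.

An *instance* consists of a finite triangle-free graph without isolated vertices, labels $y_u\in[K]$ that differ across each edge, positive weights $w_u$, and an independent set $A$ such that
$$w(N(S)\cap A)>\gamma\,w(S)\quad\text{for every nonempty independent set }S\text{ disjoint from }A.\tag{6}$$
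Here $N$ is the neighborhood in the graph. To each instance we associate the program
$$\text{minimize }\sum_uw_uL_u\quad\text{subject to }(L_u,L_v)\in D_{y_uy_v}\text{ for all edges }uv.\tag{7}$$
Its feasible set is nonempty, closed and contained in the nonnegative orthant, so a solution exists.

Call the instance *regular* if the solution is unique. The value of (7) is a finite concave function of $w$, and every solution is a supergradient. The solution is thus unique for almost every $w$. As (6) is an open condition, every instance becomes regular after an arbitrarily small change of weights.

**Step 1: Reduction to the program.** We claim that the theorem follows if some instance has a solution with $L_c\ge s_{y_c}$ for some $c\in A$.

Realize the graph by Lemma 4, and normalize the weights to obtain $\mathbb P$. Let $h^*$ equal $y_u$ on the ball of each $u\in A$. By (6), every other vertex has a neighbor in $A$, so the vertices in $I^*$ are exactly those of $A$. Applying (6) to the vertices in $I(h)\setminus A$ shows that $\mathbb P$ is $\gamma$-stable.

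The worst-case losses of any $f$ with finite risk are feasible for (7). Hence $R^\epsilon_{\ell,*}\ge\sum_u w_uL_u$.

Each point of $\mathbb R^d$ lies in at most two balls. The other balls therefore cut the ball of $c$ in finitely many disjoint closed proper subsets. By connectedness, some point belongs to the ball of $c$ alone.

Given $\delta>0$, choose $f_\delta$ constant on each cell of the partition generated by the balls, with $\ell_{y_u}(f_\delta)\le L_u+\delta$ on the ball of every $u$. This is possible because $L$ is feasible. Since $L_c\ge s_{y_c}$, we can also require $\operatorname{pred}(f_\delta)\ne y_c$ on the cell belonging to $c$ alone. As $\delta\to0$, the surrogate risk of $f_\delta$ tends to $R^\epsilon_{\ell,*}$. By (1), its excess classification risk stays at least $(1-1/\gamma)w_c$. This proves the claim.

We may now assume, for a contradiction, that
$$L_c<s_{y_c}\quad\text{for every instance, every solution }L\text{ and every }c\in A.\tag{8}$$

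**Step 2: Extreme loss values.** Taking the supremum and infimum over all regular instances, define
$$a_i=\sup\{L_c:c\in A,\ y_c=i\},\qquad b_i=\inf\{L_v:v\notin A,\ y_v=i\}.$$
Instances with one edge show that both sets are nonempty. By (8), $a_i\le s_i$.

Each $v\notin A$ has a neighbor $c\in A$. For small $\delta$, a point $u\in U$ with $\ell_{y_c}(u)\le L_c+\delta$ and $\ell_{y_v}(u)\le L_v+\delta$ must predict $y_c$, by (8). Hence $s_{y_v}\le L_v+\delta$. We conclude that $a_i\le s_i\le b_i<\infty$.

We claim that
$$T_{ij}(a_i)=b_j\qquad\text{for all }i\ne j.\tag{9}$$
Take a regular instance with solution $L$, and a vertex $u$. Attach to $u$ a new leaf $u'$ with any label other than $y_u$, and put $u'$ in $A$ exactly when $u\notin A$. Condition (6) persists when the leaf has small weight. We thus obtain regular instances with weights tending to $(w,0)$. Call their solutions $L^n$.

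For each $\delta>0$, the vector $(L_v+\delta)_v$ extends to a feasible point of the enlarged program. It follows that the restrictions of $L^n$ to the old vertices are bounded, and that all their limit points solve the old program. By uniqueness, these restrictions converge to $L$. Consequently
$$L^n_{u'}=T_{y_uy_{u'}}(L^n_u)\longrightarrow T_{y_uy_{u'}}(L_u).$$

If $u\in A$ has label $i$, this gives $b_j\le T_{ij}(L_u)$, and continuity yields $b_j\le T_{ij}(a_i)$. If $u\notin A$ has label $j$, it gives $a_i\ge T_{ji}(L_u)$, and continuity yields $a_i\ge T_{ji}(b_j)$. The last inequality says that $(a_i,b_j)\in D_{ij}$, so $T_{ij}(a_i)\le b_j$. This proves (9).

**Step 3: A label that is expensive to protect.** Put $\mu_i=(a_i+b_i)/2$. By (9), $D_{ij}$ contains $(a_i,b_j)$ and $(b_i,a_j)$, and hence $(\mu_i,\mu_j)$. Thus $(\mu_{y_u})_u$ is feasible in every instance.

In a regular instance, $L_c<\mu_{y_c}$ for all $c\in A$. This is clear if $a_{y_c}<b_{y_c}$, and otherwise it is (8).

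We claim that there are a label $i$ and numbers $r_{ij}>0$ with
$$\sum_{j\ne i}r_{ij}\ge K-1,\qquad T_{ij}(t)\ge\mu_j+r_{ij}(\mu_i-t)\quad\text{for }\inf\ell_i\le t\le a_i.\tag{10}$$

Suppose first that $a_j<b_j$ for all $j$. Choose $i$ to minimize $b_i-a_i$, and let $r_{ij}=(b_j-a_j)/(b_i-a_i)\ge1$. The convex function $T_{ij}$ meets the line in (10) at $a_i$, and lies on or below it at $b_i$. It therefore lies on or above the line to the left of $a_i$.

Suppose instead that $a_l=b_l$ for some $l$. Then $b_j=T_{lj}(a_l)=T_{lj}(b_l)\le a_j$ for all $j\neq l$, so $a_j=b_j=s_j=\mu_j$ for all $j$. By (9), $(s_i,s_j)$ is a boundary point of $D_{ij}$. For each pair $i<j$, choose a supporting inequality
$$p(t-s_i)+p'(t'-s_j)\ge0\quad\text{on }D_{ij},$$
with $p,p'\ge0$ not both zero. By (8), $\inf\ell_i<s_i$ and $\inf\ell_j<s_j$, which forces $p,p'>0$. Set $r_{ij}=p/p'$ and $r_{ji}=p'/p$. Since $r_{ij}+r_{ji}\ge2$, some row sum is at least $K-1$. This proves (10).

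**Step 4: A stable instance that contradicts (8).** Choose $\gamma'$ and $\xi\in(0,1)$ with $\gamma(1+2K\xi)<\gamma'<K-1$. There is a triangle-free regular graph $H$ of positive degree whose nontrivial adjacency eigenvalues are at most $\xi$ times the degree in absolute value (Alon, 1994). By the expander mixing lemma, two vertex sets of densities $x,x'$ with no edge between them satisfy
$$xx'\le\xi^2(1-x)(1-x').\tag{11}$$

On $V(H)\times[K]$, join $(u,j)$ to $(u',j')$ when $uu'$ is an edge of $H$ and $j\ne j'$. This graph is triangle-free. Give $(u,j)$ the label $j$, and let $A=V(H)\times\{i\}$, with $i$ as in (10). Give the vertices of $A$ weight $\gamma'$ and all others weight $1$.

To check (6), split $S$ by label, and let $x>0$ be the largest density of a part in $V(H)$. By (11), every other part has density at most $\min(x,\xi^2/x)$. Applying (11) to the largest part and the complement of its neighborhood shows that $N(S)\cap A$ has density at least $x/(x+\xi^2)$. Hence
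$$\frac{|S|}{|N(S)\cap A|}\le(x+\xi^2)\Big(1+(K-2)\min\big(1,\xi^2/x^2\big)\Big)\le1+2K\xi,$$
which gives (6).

Perturb the weights to obtain a regular instance with $w_c<K-1$ on $A$ and $w_v>1$ elsewhere. Let $L$ be its solution, and put $W=\sum_{c\in A}(\mu_i-L_c)>0$. For each edge from $c\in A$ to a vertex $v$ of label $j$, (10) gives
$$L_v-\mu_j\ge r_{ij}(\mu_i-L_c)>0.$$
The edges between labels $i$ and $j$ form a regular bipartite graph. Averaging over them and summing over $j$ gives $\sum_{v\notin A}(L_v-\mu_{y_v})\ge(K-1)W$. Therefore
$$\sum_uw_u(L_u-\mu_{y_u})\ge\Big(K-1-\max_{c\in A}w_c\Big)W>0.$$
Since $(\mu_{y_u})_u$ is feasible, this contradicts the optimality of $L$. ∎

## 6 Proof of Theorem 6

Both bounds reflect one effect. If $k$ incorrect labels each receive probability $s$ at a point, the correct label loses $ks$. Along a chain of conflicts, this loss can be multiplied by $k$ repeatedly. The identity
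$$\Theta(x)=1+x\,\Theta(x/k),\tag{12}$$
which follows by comparing coefficients, accounts for the repetition.

### 6.1 The Upper Bound

Set
$$s_0=\frac1{8k},\qquad x_0=\frac{\rho s_0}2=\frac\rho{16k},\qquad\lambda=\frac1{2x_0\Theta'(x_0)},\qquad\sigma(s)=\lambda\,\Theta(\rho s/2).$$
By assumption $x_0\ge\sqrt k$, so the power series gives $x_0\Theta'(x_0)-\Theta(x_0)\ge x_0^2/k-1\ge0$. Together with (12), this yields
$$s_0\sigma'(s_0)=\tfrac12,\qquad\sigma(s_0)\le\tfrac12,\qquad2\lambda\le\frac1{\Theta(x_0)},\qquad\rho s\,\sigma(s/k)=2\sigma(s)-2\lambda.\tag{13}$$

Define $F(s)=s(1-\sigma(s))$ on $[0,s_0]$, and $F(s)=F(s_0)$ for $s\ge s_0$. On $[0,s_0]$, the derivative $1-\sigma-s\sigma'$ is decreasing and nonnegative. Thus $F$ is concave and non-decreasing, with $0<F(s)\le s$ for $s>0$. For $s\in(0,1)$, put
$$\operatorname{cost}(s)=\ln\frac s{F(s)},\qquad\operatorname{gain}(s)=\ln\frac{1-kF(s/k)}{1-s}\ge0.$$
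The cost is bounded, and it is non-decreasing by the concavity of $F$.

**Lemma 5.** *The function $G(s)=\operatorname{gain}(s)-\frac12\mathbf 1_{s\ge1/2}$ satisfies $G\ge0$ and $\operatorname{cost}\le\rho G+2\lambda$ on $(0,1)$.*

*Proof.* Let $s\le1/8$. Then $\operatorname{gain}(s)\ge s-kF(s/k)=s\sigma(s/k)$. By (13), it suffices to show that $\operatorname{cost}(s)\le2\sigma(s)$. For $s\le s_0$, this is the inequality $-\ln(1-\sigma)\le2\sigma$, valid for $0\le\sigma\le1/2$. For $s\ge s_0$, (13) and the convexity of $\sigma$ give
$$\operatorname{cost}(s)=\operatorname{cost}(s_0)+\ln\frac s{s_0}\le2\sigma(s_0)+2\sigma'(s_0)(s-s_0)\le2\sigma(s).$$

For $s\ge1/8$, both $F(s)$ and $F(s/k)$ are constant. The inequality just proved at $s=1/8$ then implies
$$\rho\operatorname{gain}(s)-\operatorname{cost}(s)+2\lambda\ge\rho\ln\frac{7/8}{1-s}-\ln(8s).$$
The right side vanishes at $1/8$. Since $\rho\ge16\cdot2^{3/2}>45$, it is increasing on $[1/8,1)$, and its value at $1/2$ is $\rho\ln(7/4)-\ln4\ge\rho/2$. This proves the bound on the cost.

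Finally, $kF\le1/8$, so $\operatorname{gain}(s)\ge\ln(7/4)>1/2$ for $s\ge1/2$. Hence $G\ge0$. ∎

*Proof of part 1.* We may assume $R^\epsilon_{\rm ce}(f)<\infty$. Let $q(z)=\inf_{B(z)}f_y$, which lies in $(0,1)$ almost everywhere. Define $g$ pointwise by
$$g_y=F(f_y)\quad\text{for }y\ne h^*,\qquad g_{h^*}=1-\sum_{y\ne h^*}F(f_y).$$
Jensen's inequality gives $g_{h^*}\ge1-kF((1-f_{h^*})/k)\ge f_{h^*}$, so $g$ is a positive probability vector. Moreover, $\inf_{B(z)}g_y$ is at least $F(q(z))$ for every $z$, and at least $1-kF((1-q(z))/k)$ for $z\in I^*$. Hence
$$R^\epsilon_{\rm ce}(f)-R^\epsilon_{{\rm ce},*}\ge\int_{I^*}\operatorname{gain}(1-q)\,d\mathbb P-\int_{E^*}\operatorname{cost}(q)\,d\mathbb P.$$

Conflicting examples satisfy $q(v)\le1-q(c)$. Apply Lemmas 2 and 5, noting that $(1-\theta)\rho=\theta$:
$$\int_{E^*}\operatorname{cost}(q)\,d\mathbb P\le(1-\theta)\int\operatorname{cost}(1-q(c))\,d\pi\le2\lambda R^\epsilon_*+\int_{I^*}G(1-q)\,d\mathbb P.$$
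Combining the two displays,
$$R^\epsilon_{\rm ce}(f)-R^\epsilon_{{\rm ce},*}\ge\tfrac12\,\mathbb P\big(I^*\cap\{q\le1/2\}\big)-2\lambda R^\epsilon_*.$$
An example with $q>1/2$ is classified correctly on its entire ball. The probability on the right is therefore at least $R^\epsilon(f)-R^\epsilon_*$. The bound on $\lambda$ in (13) finishes the proof. ∎

### 6.2 The Lower Bound

Choose $J\ge1$ with $k^J\ge4\rho$, and take the complete $k$-ary tree of depth $J$. Replace each node by a $K$-clique, consisting of a *center* with label $1$ and $k$ *satellites* with labels $2,\dots,K$. At each internal node, match its $k$ satellites to the centers of its $k$ children. Realize this graph by Lemma 4.

Set
$$\beta_j=\frac{2k^{-j}}{2k+1},\qquad w_{j+1}=4\rho\,k^{-j-1}w_j.$$
A node at depth $j$ has mass $w_j$. Each of its satellites receives the share $\beta_j$ of this mass, and its center receives the share $1-k\beta_j$. The total mass at depth $j$ is $k^jw_j=w_0(4\rho)^jk^{-j(j-1)/2}$. Choosing $w_0$ to make $\mathbb P$ a probability measure therefore gives
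$$w_0\ge1/\Theta(4\rho).\tag{14}$$

**Expansion.** Take $h^*\equiv1$. Assign each satellite at depth $j<J$ to its matched center, and each satellite at depth $J$ to the center of its own node.

A center at depth $j\ge1$ has mass at least $w_j/2$, because $k\beta_j\le\beta_0<1/2$. Its matched satellite has mass at most $k^{-j}w_{j-1}=w_j/(4\rho)$. At depth $J$, its own satellites have total mass at most $k^{-J}w_J\le w_J/(4\rho)$. Each center thus has at least $\rho$ times the mass assigned to it, and $\mathbb P$ is $\rho$-expanding.

Nothing is assigned to the root center, and a classifier that is correct on a satellite must err on its assigned center. So any classifier that errs on the root center has excess risk at least the mass of that center, which is $w_0/(2k+1)$.

**Minimizing sequences.** Let $\eta^j=(1-k\beta_j,\beta_j,\dots,\beta_j)$, let $\operatorname{Ent}$ denote Shannon entropy, and put $V=\sum_{j=0}^Jk^jw_j\operatorname{Ent}(\eta^j)$. For each node, choose a point common to its $K$ balls, and let $\mathbf x_0$ be the point chosen for the root. Evaluating $f$ at these points gives
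$$R^\epsilon_{\rm ce}(f)\ge V+w_0\operatorname{KL}\big(\eta^0\,\|\,f(\mathbf x_0)\big).\tag{15}$$

The shares sum to one in each node. They also sum to one across each matching edge, since $\beta_j+1-k\beta_{j+1}=1$. At any point of $\mathbb R^d$, the vertices whose balls contain that point therefore have distinct labels and shares summing to at most one. For each $\delta\in(0,1)$, we can thus choose a piecewise constant $f$ such that, on the ball of every vertex $u$, the coordinate $f_{y_u}$ is at least $1-\delta$ times the share of $u$. Hence $R^\epsilon_{{\rm ce},*}=V$.

By (15), every minimizing sequence satisfies
$$f_n(\mathbf x_0)\to\eta^0=\frac{(1,2,\dots,2)}{2k+1}.$$
For large $n$, the function $f_n$ errs on the root center. Together with (14), this proves part 2. ∎

## 7 Related Works

**Adversarial Surrogate Risk Bounds:** The closest work is Frank (2025), whose proofs decompose both excess risks along an optimal attack. That paper also gives concave binary bounds without Massart's condition, which we do not address. Li and Telgarsky (2023) bound the binary excess risk after optimizing the threshold. Awasthi et al. (2022) prove adversarial $\mathcal H$-consistency bounds for binary linear models and shallow networks. Their noise condition concerns the unperturbed data, and their bounds involve minimizability gaps.

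**Adversarial Consistency:** Meunier et al. (2022) rule out distribution-free consistency for convex margin losses. Frank and Niles-Weed (2023) characterize the binary losses that have it. Frank (2024) relates consistency for a given binary distribution to uniqueness of the adversarial Bayes classifier.

**Multiclass Adversarial Risks:** Bhagoji et al. (2021) express the optimal binary adversarial cross-entropy as a convex program on a conflict graph, and (7) is a program of this kind. Dai et al. (2023) use conflict hypergraphs for the multiclass 0–1 loss. García Trillos, Jacobs and Kim (2023) and García Trillos and García Trillos (2025) give dual formulations, the latter for general losses including cross-entropy. These works focus on optimal risk values, whereas we compare excess risks.

**Stable Instances:** Angelidakis et al. (2019, Theorem 3.3) prove that the standard linear program for independent set is integral on $(K-1)$-stable instances of $K$-colorable graphs, with a strict form of stability, and they note that this is tight. For finitely supported data and the hinge function, minimizing $R^\epsilon_\phi$ amounts to that linear program. The number $K-1$ thus already appears in their result on exact solutions, and they also combine stability with Hall's theorem. Our results concern approximate minimizers, general distributions and losses, and limits on every convex surrogate. The competitor in Section 4 is in the spirit of the persistency argument of Nemhauser and Trotter (1975).

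## 8 Conclusion

The linear adversarial surrogate risk bound extends to any number of classes, with an optimal constant and a hypothesis stated in terms of the data. Convex surrogates need stability at least $K-1$. Consistent margin losses attain this threshold, while cross-entropy keeps a small positive worst-case error at every finite level of stability when $K\ge3$. Our counterexamples for Theorems 5 and 6 use high dimension, and the best threshold in a fixed low dimension remains open. So does the optimal constant for non-convex losses when $1<\gamma<K-1$.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose that $\mathbb P$ is $\rho$-expanding. If $S\subset I(h)\setminus I^*$ is compact, then $N(S)$ is disjoint from $I(h)$. Hence $\mathbb P(S)\le\rho^{-1}\mathbb P(I^*\setminus I(h))$, and inner regularity gives stability.

Suppose that $\mathbb P$ is $(K-1)\rho$-stable. Let $S\subset E^*$ be compact, and let $S_y$ be its part with label $y$. Define $h_y$ to equal $y$ on the compact set $\bigcup_{z\in S_y}B(z)$, and to equal $h^*$ elsewhere. Then $S_y\subset I(h_y)\setminus I^*$. Every example in $I^*\setminus I(h_y)$ lies in $N(S)$ and has a label other than $y$. Thus
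$$\mathbb P(S_y)\le\frac1{(K-1)\rho}\,\mathbb P\big(N(S)\cap I^*\cap\{\text{label}\ne y\}\big).$$
Sum over $y$. Each example on the right is counted $K-1$ times. ∎

We next use Strassen (1965, Theorem 11) in the following form. Let $\mu_1,\mu_2$ be finite Borel measures of equal mass on Polish spaces, and let $\Omega$ be a closed subset of the product. Suppose that
$$\mu_2(O)\le\mu_1\{c:(c,v)\in\Omega\text{ for some }v\in O\}\quad\text{for every open }O.$$
Then some coupling of $\mu_1$ and $\mu_2$ is concentrated on $\Omega$.

*Proof of Lemma 2.* If $\mathbb P(E^*)=0$, take $\pi=0$. This covers $\rho=\infty$.

Otherwise, set $\mu_1=\mathbb P|_{I^*}/\theta$ and $\mu_2=\mathbb P|_{E^*}/(1-\theta)$. Expansion and inner regularity give $\mu_2(O)\le\mu_1(N(O))$ for every open $O$. In particular, $\mu_2(Z)\le\mu_1(Z)$.

Adjoin to the second space an isolated point of mass $\mu_1(Z)-\mu_2(Z)$, and declare it to conflict with every example. Strassen's theorem gives a coupling concentrated on conflicting pairs. Its restriction $\pi$ to $Z\times Z$ satisfies $\pi_2=\mu_2$ and $\pi_1\le\mu_1$. Take $\nu=\theta(\mu_1-\pi_1)$. ∎

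## Appendix B. Proof of Theorem 4

Again let $\theta=1/2+\alpha$. Part 3 of Theorem 2 gives (A)⇒(B), and Lemma 1 gives (C)⇔(D).

**(B)⇒(C).** Let $(X,Y,X')$ realize the maximizer $\mathbb P'$, and let $h^*$ minimize $R^\epsilon$. By part 1 of Theorem 2, equality holds throughout
$$\bar R(\mathbb P')\le\Pr(h^*(X')\ne Y)\le R^\epsilon(h^*).$$
The first equality and Massart's condition give $\Pr(Y=h^*(X')\mid X')\ge\theta$. The second shows that, almost surely, $(X,Y)\in I^*$ if and only if $h^*(X')=Y$. For any classifier $h$, set $D=\{h\ne h^*\}$. Then
$$\begin{aligned}\mathbb P(I(h)\setminus I^*)&\le\Pr(X'\in D,\ Y\ne h^*(X'))\\&\le\rho^{-1}\Pr(X'\in D,\ Y=h^*(X'))\le\rho^{-1}\,\mathbb P(I^*\setminus I(h)).\end{aligned}$$

**(D)⇒(B).** In the decomposition of Lemma 2, move both members of each pair to their midpoint, and leave $\nu$ in place. This defines an attack $\mathbb P'$. The midpoint of $(c,v)$ lies in $B(c)$, where $h^*$ equals the label of $c$. Hence $\Pr(Y=h^*(X')\mid X')\ge\theta$. The attack therefore satisfies Massart's condition, and $\bar R(\mathbb P')=\mathbb P(E^*)=R^\epsilon_*$. By part 1 of Theorem 2, it is a maximizer.

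**(B)⇒(A).** Let $\psi$ interpolate linearly between $\psi(-1)=1$, $\psi(0)=1-\theta$ and $\psi(1)=0$, and extend it by constants outside $[-1,1]$. Then $\psi$ satisfies Assumption 1, and $C^*_\psi(\eta)=\min(\eta,1-\eta,1-\theta)$.

Let $\mathbb P'$ be the attack in (B). Let $\mathbb P''$, with conditional probability $\eta''$, be the attack in part 2 of Theorem 2. Then
$$\bar R_\psi(\mathbb P'')\ge\bar R_\psi(\mathbb P')=\bar R(\mathbb P')\ge\bar R(\mathbb P'').$$
This forces $\min(\eta'',1-\eta'')\le1-\theta$ almost surely. So $\mathbb P''$ satisfies Massart's condition, and it maximizes $\bar R_\phi$. ∎

## Appendix C. Proof of Lemma 4

We first find distinct points in a Euclidean space and a radius $r>0$ such that each clique lies in a ball of radius $r$, while non-adjacent vertices are more than $2r$ apart.

Suppose that $G$ is triangle-free, with $n\ge2$ vertices and adjacency matrix $A_G$. The matrix $\mathrm{Id}+A_G/n$ is positive definite, so it is the Gram matrix of distinct unit vectors. Their squared distances are $2-2/n$ for edges and $2$ for non-edges. Take $r=\frac12\sqrt{2-2/n}$.

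In the second case, take orthonormal vectors indexed by the given $K$-cliques, the matching edges and the unmatched vertices. Represent a vertex by the vector of its $K$-clique plus the vector of its matching edge, or plus its own vector if it is unmatched. Each $K$-clique has circumradius $r=\sqrt{1-1/K}$. Matched vertices are at distance $\sqrt2\le2r$, and non-adjacent vertices are at distance $2>2r$. Every clique of $G$ is contained in one of the given $K$-cliques or is a matching edge, so this configuration has the required properties.

Dvoretzky's theorem (1961) states that for all $n$ and $\delta>0$ there is a $d_0$ with the following property. Every norm on $\mathbb R^d$ with $d\ge d_0$ admits a linear map $T:\mathbb R^n\to\mathbb R^d$ such that
$$\frac{\|\mathbf x\|_2}{1+\delta}\le\|T\mathbf x\|\le\|\mathbf x\|_2.$$
Choose $\delta$ so small that the images of non-adjacent vertices remain more than $2r$ apart, and apply $(\epsilon/r)T$ to the configuration. The $\epsilon$-balls of each clique then have a common point, and the $\epsilon$-balls of non-adjacent vertices are disjoint. ∎
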